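# Near-Optimal Finite Approximations for Stick-Breaking Beta Process Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a prior with $K$ atoms that approximates the beta process almost as well as any prior with $K$ atoms can. The prior is explicit and does not depend on the sample size $N$. We bound its total variation error by a Poisson tail, which decays like $e^{-K\ln K}$ where earlier bounds decay geometrically. The error is optimal up to a constant factor whenever $K=O(\ln N)$, and the number of atoms is optimal to first order, uniformly in $N$. We also show that no truncation of any series for the beta process attains this decay.

## 1. Introduction

The beta process (Hjort, 1990) is a standard nonparametric prior for latent feature models, and it is the mixing measure behind the Indian buffet process (Thibaux & Jordan, 2007). It has infinitely many atoms, so inference algorithms often work with a finite substitute. Following Ishwaran & James (2001) and Doshi-Velez et al. (2009), the substitute is judged by the distance between the marginal distributions that the two priors give to $N$ observations.

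Paisley et al. (2011) bounded this distance for the stick-breaking construction with concentration $\alpha$ and mass $\gamma$, cut off after $R$ rounds. They obtained

$$\frac14\int|m_R(X)-m_\infty(X)|\,dX\le 1-\exp\Big\{-2\gamma N\Big(\frac{\alpha}{1+\alpha}\Big)^R\Big\}.\tag{1}$$

For a model with $K$ atoms, this applies on the event that the first $R$ rounds contain at most $K$ atoms. Paisley et al. (2012) removed the 2 from the exponent, and the $1/4$ was later improved to $1/2$ (Paisley & Jordan, 2016; Campbell et al., 2019).

More recently, Campbell et al. (2019) compared many series representations. For $\alpha\ge1$, the first $K$ atoms of the Bondesson series have total variation error at most

$$\gamma N\Big(\frac{\alpha\gamma}{1+\alpha\gamma}\Big)^K,\tag{2}$$

which is the best published rate in $K$ that we know of. Nguyen et al. (2024) studied approximations with i.i.d. weights. They showed that the usual choice has worst-case error of order at least $1/K$, and that order $\ln N$ atoms are necessary.

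In this paper, we construct a $K$-atom prior whose error nearly meets a lower bound valid for all $K$-atom priors. That lower bound is the probability that $N$ observations use more than $K$ features. Our prior keeps the stick-breaking form of the weights and changes the distribution of one of their two factors. Some such change is needed, since we prove that discarding atoms cannot improve on (2) by more than a factor of order $K$ once $K\ge(1+\alpha\gamma)\ln N$.

## 2. Constructing Beta Processes

Let $\Omega$ be a standard Borel space and $H_0$ a non-atomic measure on it with total mass $\gamma\in(0,\infty)$. Let $\alpha>0$ and put $\theta:=\alpha\gamma$. We write $H=\sum_k\pi_k\delta_{\omega_k}\sim\mathrm{BP}(\alpha,H_0)$ when the weights $\pi_k$ form a Poisson process on $(0,1)$ with mean measure

$$\nu(d\pi)=\theta\,\pi^{-1}(1-\pi)^{\alpha-1}d\pi$$

and the $\omega_k$ are i.i.d. from $H_0/\gamma$. A Bernoulli process $Z\sim\mathrm{BeP}(H)$ contains each $\omega_k$ independently with probability $\pi_k$.

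### 2.1. The Stick-Breaking Representation

In the representation of Paisley et al. (2011), each round has a Poisson$(\gamma)$ number of atoms. An atom in round $r$ has weight $Ve^{-T}$, where $V\sim\mathrm{Beta}(1,\alpha)$ and $T\sim\mathrm{Gamma}(r-1,\alpha)$, with $T=0$ in the first round. Summing over rounds, the values $Y=e^{-T}$ form a Poisson process on $(0,1]$ with mean measure

$$\eta(dy)=\gamma\delta_1(dy)+\theta\,y^{-1}dy.\tag{3}$$

The products $VY$ have mean density $\theta(1-\pi)^{\alpha-1}+\theta\pi^{-1}(1-\pi)^\alpha$, which is the density of $\nu$.

### 2.2. The Approximation Error

A *$K$-atom prior* is any random discrete measure $G$ on $\Omega$ with at most $K$ atoms and weights in $[0,1]$. Let $\Delta_N(G)$ be the total variation distance between the marginal distributions of $Z_1,\dots,Z_N$ drawn i.i.d. from $\mathrm{BeP}(G)$ and from $\mathrm{BeP}(H)$. If data $X$ are generated from $Z_{1:N}$ through any likelihood, their marginals satisfy

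$$\frac12\int|m_G(X)-m_\infty(X)|\,dX\le\Delta_N(G),$$

with equality when $X=Z_{1:N}$. Upper bounds on $\Delta_N$ therefore hold for every likelihood, and lower bounds concern the worst one.

Under $H$, the number of atoms used by $Z_{1:N}$ is Poisson with mean $\lambda_N:=\theta\sum_{i=0}^{N-1}(\alpha+i)^{-1}$. Comparison with integrals and with the harmonic numbers $h_n:=\sum_{i=1}^n1/i$ gives

$$\gamma+\theta\ln\frac{N}{1+\alpha}\le\lambda_N\le\gamma+\theta\ln(eN),\qquad \lambda_N\ge\frac{\theta\ln(eN)}{2\max\{1,\alpha\}}.\tag{4}$$

We write $\Psi(\lambda,K):=\mathbb P(\mathrm{Poisson}(\lambda)>K)$. For an integer $K\ge0$, this equals $\mathbb P(\mathrm{Gamma}(K+1,1)\le\lambda)$. A $K$-atom prior never produces more than $K$ features, so

$$\Delta_N(G)\ge\Psi(\lambda_N,K)\quad\text{for every $K$-atom prior }G.\tag{5}$$

Counting features in this way is also the idea behind the $\ln N$ lower bound of Nguyen et al. (2024).

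## 3. A Finite Prior for the Beta Process

We first replace $\eta$ with a family of finite measures. We then use a single gamma variable to select a member of the family.

### 3.1. A Finite Mean Measure

Let $L_n(y):=P_n(1-2y)$, where $P_n$ is the Legendre polynomial of degree $n$. Then $L_n(0)=1$ and $|L_n|\le1$ on $[0,1]$. Also, $L_n$ is orthogonal on $[0,1]$ to every polynomial of lower degree (Szegő, 1975). For $n\ge0$, define the positive measure

$$\eta_n(dy):=\gamma\delta_1(dy)+\theta\,\frac{1-L_n(y)}{y}\,dy.\tag{6}$$

The Christoffel–Darboux formula reads $\sum_{i<n}(2i+1)L_i(y)=n\{L_{n-1}(y)-L_n(y)\}/(2y)$. Integrating it gives $\int_0^1(L_{n-1}-L_n)\,dy/y=2/n$. Hence $\eta_n$ has total mass

$$s_n:=\gamma+2\theta h_n.$$

### 3.2. The $K$-Atom Prior

For $s\ge\gamma$, let $n(s)$ be the largest $n$ with $s_n\le s$. Our prior is

$$\begin{aligned}
G_K&=\sum_{k=1}^K V_kY_k\,\delta_{\omega_k},\\
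S&\sim\mathrm{Gamma}(K+1,1),\\
Y_k\mid S&\overset{iid}{\sim}\tfrac1S\big\{\eta_{n(S)}+(S-s_{n(S)})\,\delta_0\big\},\\
V_k&\overset{iid}{\sim}\mathrm{Beta}(1,\alpha),\qquad \omega_k\overset{iid}{\sim}\tfrac1\gamma H_0.
\end{aligned}\tag{7}$$

The $V_k$ and $\omega_k$ are independent of each other and of $(S,Y_{1:K})$. When $S<\gamma$, we set every $Y_k=0$. The sample size does not appear in (7).

### 3.3. A Discussion on the Construction

An ordinary truncation can also be written in the form (7). Given the $(K+1)$st arrival time of a series representation, the first $K$ atoms, in random order, are i.i.d. This is the exchangeable construction of Lee et al. (2019), from which we take the gamma variable. There, the finite mean measures increase with $S$ and lie below the infinite one.

Neither property is needed. If the finite measures give the correct rate to each pattern of feature use, mixing over $S$ turns binomial counts into Poisson counts exactly. We can therefore use (6), whose density oscillates around that of $\eta$, so that the excess compensates for the missing small weights.

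By orthogonality, $\eta_n$ and $\eta$ have the same moments of orders $1,\dots,n$. Matching moments of a Lévy measure is an established idea in simulation (Kohatsu-Higa et al., 2014; Hackmann & Kuznetsov, 2016), and Arbel & Prünster (2017) use moments to choose a truncation level. Exact matching alone handles $N\le n$, at a cost in mass of about $2\theta\ln N$, which is twice $\lambda_N$. We recover the factor of two through an identity showing that $\eta_n$ stays accurate until $N$ is of order $n^2$ (Lemma 1).

## 4. Error Bounds for Finite Beta Processes

Throughout, $N,K\ge1$ are integers and $C$ denotes a constant that depends only on $\alpha$ and $\gamma$. We set

$$\kappa:=1+\frac{K}{\ln(eN)}.$$

All proofs are in the appendix. Our main result takes the place of (1) and (2).

**Theorem 1** *For all $\alpha,\gamma>0$ and all $N$ and $K$,*

$$\Delta_N(G_K)\le\mathbb P\big(\mathrm{Poisson}(\Lambda)>K\big),\qquad \Lambda:=\gamma+\alpha\gamma\big(4+\ln N+\ln\min\{\kappa,N\}\big).$$

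The bound involves no condition on the number of rounds. It has the same form as the lower bound (5), and the next result compares the two.

**Theorem 2** *For all $N$ and $K$, there is an integer $0\le d\le C\{1+K/\ln(N+K)\}$ such that*

$$\Psi(\lambda_N,K)\le\Delta_N(G_K)\le\Psi(\lambda_N,K-d).\tag{8}$$

*In addition,*

$$\Delta_N(G_K)\le\big\{e^4(1+\alpha)\kappa\big\}^{\theta(K+1)/\lambda_N}\,\Psi(\lambda_N,K).\tag{9}$$

By (5) and (8), $G_K$ is at least as accurate as every prior with $K-d$ atoms, including priors designed for the given $N$. Here $d/K\to0$ as $K\to\infty$, uniformly in $N$. When $K\le A\ln(eN)$, both $d$ and the factor in (9) are bounded in terms of $A$, $\alpha$ and $\gamma$. In this range, Theorem 2 determines the smallest error of any $K$-atom prior up to a constant factor, and a single prior attains it for all such $N$.

The prior $G_K$ is not a truncation of $H$. We call a $K$-atom prior $G$ a *truncation* if it can be defined jointly with $H$ so that $G\le H$ almost surely. This includes the first $K$ atoms of any series representation, as well as the $K$ largest atoms.

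**Theorem 3** *If $K\ge(1+\theta)\ln N$, then every $K$-atom truncation $G$ satisfies*

$$\Delta_N(G)\ge\frac{e^{-\max\{1,\alpha\}}\,N}{4(K+1)}\Big(\frac{\theta}{1+\theta}\Big)^{K+1}.$$

Thus the geometric decay in (1) and (2) comes from truncation itself, and no sharper analysis can remove it.

When $K$ is much larger than $\ln N$, our bound on $d$ in (8) grows. It can be made logarithmic if the prior is allowed to depend on $N$.

**Theorem 4** *For all $N$ and $K$, there are a $K$-atom prior $G$ and an integer $0\le d\le C\ln(1+\min\{N,K\})$ such that $\Delta_N(G)\le\Psi(\lambda_N,K-d)$.*

## 5. Examples

### 5.1. Rates of Convergence

For fixed $N$, the value of $\Lambda$ is bounded in $K$. Theorem 1 and (5) then give

$$\Delta_N(G_K)=\exp\{-K\ln K+O(K)\}.$$

Next let $K=\lfloor r\theta\ln N\rfloor$ with $r>1$ fixed, and let $N\to\infty$. By (4), (5), (9) and Stirling's formula,

$$\Delta_N(G_K)\asymp\inf_G\Delta_N(G)\asymp\frac{N^{-\theta(r\ln r-r+1)}}{\sqrt{\ln N}},$$

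where the infimum is over $K$-atom priors. The corresponding exponent in (2) is $r\theta\ln(1+1/\theta)-1$, which is the tangent line to $\theta(r\ln r-r+1)$ at $r=1+1/\theta$. We therefore improve on (2) by a power of $N$ for every other $r>1$. For $r>1+1/\theta$, Theorem 3 shows that we improve on every truncation by a power of $N$.

Finally, suppose we require error at most $\varepsilon$, where $N^{-A}\le\varepsilon<1$. Let $q$ be the least $K\ge0$ with $\Psi(\lambda_N,K)\le\varepsilon$. Every prior needs at least $q$ atoms by (5). Since $\Psi(\lambda,K)\le e^{(e-1)\lambda-K}$, we have $q=O(\ln(eN))$. By (8), our prior meets the requirement with $q+O(1)$ atoms, where the constant depends only on $A$, $\alpha$ and $\gamma$.

### 5.2. A Numerical Comparison

Table 1 evaluates the bounds for an example of Paisley et al. (2011). Here $\Lambda\approx86.5$, and the error of $G_K$ is provably smaller than that of every truncation. The lower bound (5) is about $3\times10^{-66}$, so the factor in (9) can be large at practical sizes.

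*Table 1.* Bounds on $\Delta_N$ for $N=1000$, $\gamma=2$, $\alpha=3$ and $K=180$. The first two rows use $R=75$ and require these rounds to fit within $K$ atoms.

| Approximation | Source | Bound |
|---|---|---|
| Stick-breaking | Paisley et al. (2011) | $\le3.5\times10^{-6}$ |
| Stick-breaking | Paisley & Jordan (2016) | $\le8.6\times10^{-7}$ |
| Bondesson series | Campbell et al. (2019) | $\le1.8\times10^{-9}$ |
| Any truncation | Theorem 3 | $\ge5\times10^{-14}$ |
| $G_K$ | Theorem 1 | $\le10^{-18}$ |

## 6. Conclusion

We have constructed one $K$-atom prior that approximates the beta process nearly optimally at every sample size. Its error is governed by the Poisson tail of the number of observed features, which for large $K$ is far below the error of any truncation. We have not determined the exact order of the optimal error when $K/\ln N\to\infty$, or whether Theorem 4 can be achieved without knowing $N$.

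## Appendix

### A1. An Identity for Legendre Polynomials

For integers $n,M\ge0$, define

$$t_m:=\prod_{i=1}^n\frac{m-i}{m+i},\qquad D_n(M):=\sum_{m=1}^M\frac{t_m}{m}.$$

We have $t_m=0$ for $1\le m\le n$ and $t_m>0$ for $m>n$. So $D_n(M)$ is nondecreasing in $M$ and vanishes for $M\le n$. The $t_m$ are known as the eigenvalues of the Bernstein–Durrmeyer operators (Derriennic, 1981), and the $a_j$ below are values of a Hahn polynomial. We prove what we need directly.

**Lemma 1** *For $1\le j\le M$, let $a_j:=\mathbb E[L_n(B_j)]$ with $B_j\sim\mathrm{Beta}(j,M+1-j)$. Then*

$$\sum_{j=1}^M\frac{a_j^2}{j}=\sum_{j=1}^M\frac{a_j}{j}=D_n(M).\tag{10}$$

*If $n\ge1$, then $D_n(N)\le e^{-x}/x$ with $x:=n(n+1)/N$.*

*Proof.* The density of $B_j$ is $j\binom Mjy^{j-1}(1-y)^{M-j}$, and

$$\mathbb E[B_j^i]=\frac{j(j+1)\cdots(j+i-1)}{(M+1)\cdots(M+i)}.$$

Thus $a_j$ is a polynomial in $j$ of degree at most $n$, with constant term $L_n(0)=1$. It follows that $b(j):=(1-a_j)/j$ is a polynomial of degree less than $n$ (zero if $n=0$). Therefore

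$$\sum_{j=1}^M\frac{a_j-a_j^2}{j}=\sum_{j=1}^Mb(j)\,a_j=M\int_0^1L_n(y)\,\mathbb E\big[b\big(1+\mathrm{Binomial}(M-1,y)\big)\big]\,dy.$$

The expectation is a polynomial in $y$ of degree less than $n$, so the integral is zero. Next,

$$\sum_{j=1}^M\frac{a_j}{j}=\int_0^1L_n(y)\,\frac{1-(1-y)^M}{y}\,dy=\sum_{m=1}^M\int_0^1L_n(y)(1-y)^{m-1}dy.$$

Rodrigues' formula gives $L_n(y)=\frac1{n!}\frac{d^n}{dy^n}\{y^n(1-y)^n\}$. Integrating by parts $n$ times shows that the $m$th integral is $t_m/m$. This proves (10).

For the last claim we may assume $N>n\ge1$. When $m>n$,

$$\frac{t_{m-1}}{t_m}=\frac{(m-1-n)(m+n)}{m(m-1)}=1-\frac{n(n+1)}{m(m-1)}.$$

Hence $t_m/m=(m-1)(t_m-t_{m-1})/\{n(n+1)\}$. Bounding $m-1$ by $N$ and summing gives $D_n(N)\le t_N/x$. Finally, $t_N\le e^{-x}$ because $(1-u)/(1+u)\le e^{-2u}$ on $[0,1]$. ∎

### A2. Proof of Theorem 1

Fix $N$ and write $\lambda=\lambda_N$. The *column* of an atom is the vector $z\in\{0,1\}^N$ that records which observations use it. The sample $Z_{1:N}$ is determined by the unordered collection of nonzero columns and their locations. Under both $H$ and $G_K$, the locations are i.i.d. from $H_0/\gamma$ and independent of the columns. It is therefore enough to compare the columns.

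For $z\ne0$ with $|z|$ ones, let

$$\mu(z):=\int\mathbb E\big[(Vy)^{|z|}(1-Vy)^{N-|z|}\big]\,\eta(dy),\qquad V\sim\mathrm{Beta}(1,\alpha).$$

Define $\mu_n(z)$ in the same way, with $\eta_n$ in place of $\eta$. Under $H$, the nonzero columns form a Poisson process with mean measure $\mu$, whose total mass is $\lambda$.

For $s>\lambda$, define two distributions on $\{0,1\}^N$ by

$$q_s(z):=\mu(z)/s,\qquad p_s(z):=\mu_{n(s)}(z)/s\qquad(z\ne0),$$

with the remaining mass placed at $z=0$. Since $\lambda\ge\gamma$, the index $n(s)$ is defined. Under $G_K$, given $S=s$, the $K$ columns are i.i.d. from $p_s$.

**Lemma 2** *For $s>\lambda$ and $j\le K$, the total variation distance between $p_s^{\otimes j}$ and $q_s^{\otimes j}$ is at most*

$$\varepsilon(s):=\min\Big\{1,\sqrt{2\theta K D_{n(s)}(N)/s}\Big\}.$$

*Proof.* Let $n=n(s)$. We generate a column with weight $Vy$ in two stages. First keep each of the $N$ observations with probability $V$, giving a set $A$. Then keep each member of $A$ with probability $y$, giving the support $B$ of the column. Let $w(A)$ be the probability of $A$, which does not depend on $y$. For $B\neq\emptyset$, let $\mu(A,B)$ and $\mu_n(A,B)$ be the masses of the pair $(A,B)$ under $\eta$ and $\eta_n$.

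Suppose $|A|=M$, $B\subseteq A$ and $|B|=i\ge1$. By (3) and (6),

$$\mu(A,B)\ge\frac{\theta\,w(A)}{i\binom Mi},\qquad \mu(A,B)-\mu_n(A,B)=\frac{\theta\,w(A)\,a_i}{i\binom Mi},$$

where $a_i$ is as in Lemma 1 for this $M$. Summing over $B$ and applying (10),

$$\sum_{A,B}(\mu-\mu_n)=\theta\sum_Aw(A)D_n(|A|),\qquad \sum_{A,B}\frac{(\mu-\mu_n)^2}{\mu}\le\theta\sum_Aw(A)D_n(|A|).$$

The right side lies in $[0,\theta D_n(N)]$. By the Cauchy–Schwarz inequality, summing out $A$ in $\mu$ and $\mu_n$ can only decrease the second sum. Consequently,

$$|p_s(0)-q_s(0)|\le\frac{\theta D_n(N)}{s},\qquad\sum_{z\ne0}\frac{(p_s(z)-q_s(z))^2}{q_s(z)}\le\frac{\theta D_n(N)}{s}.$$

The quantity $(\sqrt p-\sqrt q)^2$ is at most $|p-q|$ and at most $(p-q)^2/q$. Therefore $\sum_z(\sqrt{p_s(z)}-\sqrt{q_s(z)})^2\le2\theta D_n(N)/s$. This squared Hellinger distance is subadditive over products, and its square root bounds the total variation distance. ∎

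**Lemma 3** *With $S\sim\mathrm{Gamma}(K+1,1)$,*

$$\Delta_N(G_K)\le\mathbb P(S\le\lambda)+\mathbb E\big[\varepsilon(S)\,\mathbb I(S>\lambda)\big].$$

*Proof.* Take a unit-rate Poisson process on $(0,\infty)$. Mark its points in $(0,\lambda]$ with i.i.d. columns from $\mu/\lambda$, and mark all later points with the zero column. The nonzero marks then have the same distribution as the nonzero columns under $H$.

Let $S$ be the $(K+1)$st point, and use this same $S$ in (7). Given $S=s$, the first $K$ points, in random order, are i.i.d. uniform on $(0,s)$. If $s>\lambda$, these points carry all the nonzero marks, and their marks are i.i.d. from $q_s$. By Lemma 2, the two conditional distributions of the nonzero columns are then within $\varepsilon(s)$ of each other. If $s\le\lambda$, we bound their distance by one. Averaging over $S$ completes the proof. ∎

We now prove the theorem in two cases.

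**The case $\kappa\ge N$.** By (4), $s_N>\lambda$. For $s\ge s_N$ we have $n(s)\ge N$, and so $\varepsilon(s)=0$. Lemma 3 gives $\Delta_N(G_K)\le\Psi(s_N,K)$, and $s_N\le\gamma+\theta(2+2\ln N)\le\Lambda$.

**The case $\kappa<N$.** Put $\Lambda_0:=\Lambda-\theta=\gamma+\theta\{3+\ln(N\kappa)\}$, and let

$$I_i:=\big(\Lambda_0+i\theta,\ \Lambda_0+(i+1)\theta\big],\qquad i\ge0.$$

We have $\Lambda_0>\max\{\lambda,s_1\}$. We also have $\theta K/s\le\kappa$ for every $s\ge\Lambda_0$.

The ratio $e^{2h_{n+1}}/\{n(n+1)\}$ equals $e^3/2$ at $n=1$. It decreases in $n$, since the step from $n$ to $n+1$ multiplies it by $e^u(1-u)\le1$, with $u=2/(n+2)$. If $s\in I_i$ and $n=n(s)$, then $n\ge1$ and $s<s_{n+1}$, so

$$e^{3+i}N\kappa\le e^{(s-\gamma)/\theta}\le e^{2h_{n+1}}\le\tfrac12e^3\,n(n+1).$$

Thus $x=n(n+1)/N\ge2\kappa e^i$, and Lemma 1 gives

$$\varepsilon(s)\le\sqrt{2\kappa e^{-x}/x}\le\exp\{-\kappa e^i\}\qquad(s\in I_i).$$

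Let $g$ be the density of $S$. For $s\in I_0$, we have $g(s+i\theta)/g(s)\le(1+i\theta/s)^K\le e^{i\kappa}$. Hence $\mathbb P(S\in I_i)\le e^{i\kappa}\,\mathbb P(S\in I_0)$, and by Lemma 3,

$$\Delta_N(G_K)\le\mathbb P(S\le\Lambda_0)+\mathbb P(S\in I_0)\sum_{i\ge0}e^{-\kappa(e^i-i)}.$$

Since $\kappa\ge1$ and $e^i-i\ge1+i/2$ for integers $i\geq0$, the series is at most $e^{-1}/(1-e^{-1/2})<1$. The right side is therefore at most $\mathbb P(S\le\Lambda_0+\theta)=\Psi(\Lambda,K)$. ∎

### A3. Proof of Theorem 2

The lower bound in (8) is (5). For an integer $k\ge0$, let

$$\rho_k(\lambda):=\frac{\partial}{\partial\lambda}\ln\Psi(\lambda,k)=\frac{\mathbb P(\mathrm{Poisson}(\lambda)=k)}{\Psi(\lambda,k)}=\Big(\sum_{i\ge1}\frac{\lambda^i\,k!}{(k+i)!}\Big)^{-1}.$$

This function decreases in $\lambda$ and is at most $(k+1)/\lambda$. For $\delta\ge0$, it follows that

$$\Psi(\lambda+\delta,k)\le e^{\delta\rho_k(\lambda)}\,\Psi(\lambda,k),\qquad \Psi(\lambda,k-1)=\{1+\rho_k(\lambda)\}\,\Psi(\lambda,k).\tag{11}$$

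By (4),

$$0\le\Lambda-\lambda_N\le\theta\ln\big\{e^4(1+\alpha)\min\{\kappa,N\}\big\}.\tag{12}$$

Theorem 1, (12) and the first part of (11) give (9).

By (4) again, there is a constant $C_1\ge1$ with $(K+1)/\lambda_N\le C_1\kappa$. Set $\delta:=\ln(1+C_1\kappa)/(C_1\kappa)$. The function $\ln(1+\rho)/\rho$ is decreasing, so (11) gives

$$\Psi(\lambda+\delta,k)\le\Psi(\lambda,k-1)\qquad\text{for }\lambda\ge\lambda_N\text{ and }0\le k\le K.$$

Applying this $d:=\lceil(\Lambda-\lambda_N)/\delta\rceil$ times yields $\Psi(\Lambda,K)\le\Psi(\lambda_N,K-d)$. (If $d>K$, the right side is one.) By (12),

$$d\le1+C\,\frac{\kappa\ln(1+\min\{\kappa,N\})}{\ln(1+\kappa)}.$$

It remains to bound this fraction. If $\kappa\le N$, then $K\le N^2$ and $\ln(N+K)\le2\ln(eN)$. The fraction equals $\kappa$, which is at most $1+2K/\ln(N+K)$.

If $\kappa>N$, then $K\le\kappa^2$ and $\ln(N+K)\le2\ln(1+\kappa)$. The numerator is at most $\kappa\ln(eN)=\ln(eN)+K$, so the fraction is at most $3+2K/\ln(N+K)$. ∎

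### A4. Proof of Theorem 3

Let $b:=\max\{1,\alpha\}$, and let $\pi^*$ be the $(K+1)$st largest weight of $H$. Then $S:=\nu([\pi^*,1))$ has a $\mathrm{Gamma}(K+1,1)$ distribution. Since $(1-\pi)^{\alpha-1}\ge(1-\pi)^\alpha\ge1-b\pi$, we have $S\ge\theta\{\ln(1/\pi^*)-b\}$. Equivalently, $\pi^*\ge e^{-b-S/\theta}$.

Because $G\le H$, we can couple the two samples so that every feature used under $G$ is also used under $H$. Let $J'$ and $J$ be the respective numbers of features, so that $J'\le\min\{J,K\}$. Then

$$\mathbb P(J'<J)\le\sum_{k=0}^K\mathbb P(J'\le k<J)=\sum_{k=0}^K\big\{\mathbb P(J'\le k)-\mathbb P(J\le k)\big\}\le(K+1)\,\Delta_N(G).$$

At least one of the $K+1$ largest atoms of $H$ is absent from $G$. Given $(G,H)$, that atom is used under $H$ with probability at least $1-(1-\pi^*)^N\ge\frac12\min\{1,N\pi^*\}$. Therefore

$$\begin{aligned}
\mathbb P(J'<J)&\ge\frac{e^{-b}N}{2}\,\mathbb E\big[e^{-S/\theta}\,\mathbb I(S\ge\theta\ln N)\big]\\
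&=\frac{e^{-b}N}{2}\Big(\frac{\theta}{1+\theta}\Big)^{K+1}\mathbb P\big(S\ge(1+\theta)\ln N\big).
\end{aligned}$$

The last probability is at least $\mathbb P(S\ge K)=\mathbb P(\mathrm{Poisson}(K)\le K)\ge1/2$. Combining the two displays proves the theorem. ∎

### A5. Proof of Theorem 4

We use the notation of A2. Choose $n\ge1$ with $s:=s_n>\lambda$, and put $a:=s-\lambda$ and $d_0:=\lceil4a\rceil$. Let $E(x):=\sum_{i\le d_0}(ax)^i/i!$, and define coefficients $c_l$ by

$$\sum_{l\ge0}c_lx^l=\frac{e^{-ax}E(x)}{(1-x)E(1)}.$$

We have $e^{-ax}E(x)=1-e^{-ax}\sum_{i>d_0}(ax)^i/i!$. The absolute values of the coefficients of the subtracted series sum to at most $e^a\sum_{i>d_0}a^i/i!\le e^{a+ea-d_0}\le1$. Each $c_l$ is a partial sum of the coefficients of $e^{-ax}E(x)/E(1)$, and so $c_l\ge0$.

For $0\le j\le K$, let $w_j:=e^{-\lambda}s^jc_{K-j}/j!$. Under the measure $\sum_jw_jq_s^{\otimes j}$, the mass of having exactly $i\le K$ nonzero columns is

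$$\sum_{j=i}^Kw_j\binom ji\Big(\frac\lambda s\Big)^i\Big(\frac as\Big)^{j-i}=\frac{e^{-\lambda}\lambda^i}{i!}\cdot[x^{K-i}]\,\frac{E(x)}{(1-x)E(1)},$$

where $[x^l]$ extracts the coefficient of $x^l$. Given $i$, these columns are i.i.d. from $\mu/\lambda$. The coefficient lies in $[0,1]$, and it equals one when $i\le K-d_0$. The resulting measure on nonzero columns thus lies below their distribution under $H$, and it misses mass at most $\Psi(\lambda,K-d_0)$. In particular, $\sum_jw_j\le1$.

Define $G$ as follows. With probability $w_j$, draw $j$ atoms as in (7), with $S$ held at $s$. With the remaining probability, set $G=0$. By Lemma 2,

$$\Delta_N(G)\le\Psi(\lambda,K-d_0)+\varepsilon(s).\tag{13}$$

Taking $n=N$ gives $\varepsilon(s)=0$ and, by (4), $d_0\le C\ln(1+N)$. It remains to obtain $d\le C\ln(1+K)$.

If $K\le\lambda$, then $K\le C\ln(eN)$, and Theorem 2 already gives $d\le C$. Suppose instead that $K>\lambda$. Fix a constant $B\ge2$ large enough that, for all $K\ge1$,

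$$e^{-B^2K^2/2}\le e^{-K}\min\{1,\gamma\}^K/K!,$$

and take $n=\lceil BK\sqrt N\rceil$. Then (4) gives $s_n>\lambda$ and $d_0\le C\ln(1+K)$.

If $d_0>K$, there is nothing to prove. Otherwise, since $s\ge2\theta$ and $n(n+1)/N\ge B^2K^2$, Lemma 1 gives $\varepsilon(s)\le e^{-B^2K^2/2}$. Because $\gamma\le\lambda<K$, our choice of $B$ makes this at most $\mathbb P(\mathrm{Poisson}(\lambda)=K-d_0)$. The right side of (13) is then at most $\Psi(\lambda,K-d_0-1)$, and we take $d=d_0+1$. ∎
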